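# Accelerated regret bounds for smooth pseudo-Riemannian optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Achab [2026] bounds the two average regrets of Hourglass Descent by $O(T^{-1/2})$ for a mixture of $K+1$ smooth convex losses with bounded gradients. We first obtain the tight rate $O(1/T)$ for that method, for smooth convex losses that are bounded below. Our main result is a randomized, centralized method whose two *weighted* regrets are $\widetilde O(1/T^2)$ with high probability after $T$ gradient evaluations, for smooth convex losses on a ball and with polylogarithmic dependence on $K$. It reaches accuracy $\varepsilon$ with $\widetilde O(K+\varepsilon^{-1/2})$ queries to individual losses, which is optimal up to logarithms in high dimension among methods querying inside the ball. We also derive a version with bounded unweighted regrets, and an application to a relaxation of 3-SAT.

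## Notations

- Beliefs: $\overline{\mathcal S}$ is the probability simplex on $\{0,\dots,K\}$, with $K\geqslant1$ and vertices $\mathbf e_0,\dots,\mathbf e_K$. The softargmax vectors $\sigma(\xi)$ of Achab [2026] form its relative interior $\mathcal S$.

- Objective: given real-valued losses $\ell=(\ell_0,\dots,\ell_K)$ on $\mathbb R^n$,
$$\boxed{F(z,q)=q^\intercal\ell(z)}.$$

- Belief comparators: given a prior $q^0\in\mathcal S$ and $D'\geqslant0$,
$$\mathcal Q=\{q\in\overline{\mathcal S}:D_{\mathrm{KL}}(q\|q^0)\leqslant D'\}.$$
The uniform prior with $D'=\log(K+1)$ gives $\mathcal Q=\overline{\mathcal S}$.

- Initial gap: given a set $Z\subseteq\mathbb R^n$ and a point $z^0\in Z$,
$$v_k=\inf_Z\ell_k\quad\text{and}\quad\boxed{\Delta=\min_k\ell_k(z^0)-\min_kv_k}.$$

- Oracles: an *evaluation of $\nabla F$* at $(z,q)$ returns $\sum_kq_k\nabla\ell_k(z)$ and $\ell(z)$. A *query* at $(z,k)$ returns only $\ell_k(z)$ and $\nabla\ell_k(z)$. The symbol $\widetilde O$ hides logarithmic factors.

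## 1 Regrets of Hourglass Descent

### 1.1 Weighted regrets

**Definition 1** (Regrets). For finitely many pairs $(z^t,q^t)$ with weights $\alpha_t\geqslant0$ summing to one,[1] let
$$\mathrm{Reg}_{\mathrm I}=\sup_{z^*\in Z}\sum_t\alpha_t\langle q^t,\ell(z^t)-\ell(z^*)\rangle,\qquad \mathrm{Reg}_{\mathrm{II}}=\sup_{q^*\in\mathcal Q}\sum_t\alpha_t\langle q^t-q^*,\ell(z^t)\rangle.$$
Letting the comparator change with $t$ gives the dynamic regret
$$\mathrm{Reg}^{\mathrm{dyn}}_{\mathrm I}=\sum_t\alpha_t\sup_{z^*\in Z}\langle q^t,\ell(z^t)-\ell(z^*)\rangle\ \geqslant\ \mathrm{Reg}_{\mathrm I}.$$

With uniform weights, $\mathrm{Reg}_{\mathrm I}$ and $\mathrm{Reg}_{\mathrm{II}}$ are the sums (I) and (II) of Theorem 6 in Achab [2026], divided by $T$. When $\mathcal Q=\overline{\mathcal S}$, bounding both by $\varepsilon$ defines an $\varepsilon$-coarse correlated equilibrium of the game in which $z$ and $q$ both minimize $F$.

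**Assumption 2** (Smooth convex losses). Each $\ell_k$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient, with $L>0$.

[1] Weighted regrets are a standard way to express acceleration; see Wang and Abernethy [2018].

### 1.2 Known rates

Under Assumption 2 and a uniform bound $B$ on the gradients, the theorem of Achab [2026] gives the rate $T^{-1/2}$. For learning in finite games, the best rate we know of is $1/T$. It was proved for potential games by Anagnostides et al. [2022], for general games by Liu et al. [2026] and Soleymani and Piliouras [2026], and for two alternating players by Tao and Zheng [2026]. Those dynamics are uncoupled, whereas our method of Section 2 controls both variables.

One can also minimize every loss separately and keep the best.[2] This gives the rate $K^2/T^2$. The table lists the cost of making both regrets at most $\varepsilon$ under the uniform prior. It shows only the dependence on $K$ and $\varepsilon$, without logarithms.

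| Method | Evaluations of $\nabla F$ | Queries |
|---|---|---|
| Hourglass Descent (Achab [2026]) | $\varepsilon^{-2}$ | $K\varepsilon^{-2}$ |
| Hourglass Descent (Theorem 4) | $\varepsilon^{-1}$ | $K\varepsilon^{-1}$ |
| Enumeration | $K\varepsilon^{-1/2}$ | $K\varepsilon^{-1/2}$ |
| **Sieve Descent (Corollary 9)** | $\varepsilon^{-1/2}$ | $K+\varepsilon^{-1/2}$ |
| Lower bound (Proposition 10) | | $K+\varepsilon^{-1/2}$ |

The line integrals used by Hourglass Descent are not charged.

[2] Enumeration solves the harder problem of minimizing $\min_k\ell_k$ globally; see Van Dessel and Glineur [2024].

### 1.3 Constant regrets

In belief coordinates, Hourglass Descent with steps $\lambda,\beta>0$ reads
$$z^t=z^{t-1}-\lambda g^{t-1},\qquad q^t_k\propto q^{t-1}_ke^{-\beta h^t_k},\tag{HD}$$
where
$$g^t=\sum_kq^t_k\nabla\ell_k(z^t),\qquad h^t=2\int_0^1\ell\big(z^{t-1}+\tau(z^t-z^{t-1})\big)d\tau-\ell(z^{t-1}).$$
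Taking logarithms in the belief update gives, for every $q^*\in\overline{\mathcal S}$,
$$\beta\langle q^t-q^*,h^t\rangle=D_{\mathrm{KL}}(q^*\|q^{t-1})-D_{\mathrm{KL}}(q^*\|q^t)-D_{\mathrm{KL}}(q^t\|q^{t-1}).\tag{1}$$

**Lemma 3.** *Under Assumption 2, for all $k$ and $t\geqslant1$,*[3]
$$0\leqslant\ell_k(z^t)-h^t_k\leqslant\frac{L\lambda^2}{6}\|g^{t-1}\|^2,\qquad F(z^t,q^t)-F(z^{t-1},q^{t-1})\leqslant-\lambda\Big(1-\frac{\lambda L}2\Big)\|g^{t-1}\|^2.$$

*Proof.* Let $d=-\lambda g^{t-1}$ and $\phi(\tau)=\ell_k(z^{t-1}+\tau d)$. Then $\phi'$ is Lipschitz, with $0\leqslant\phi''\leqslant L\|d\|^2$ almost everywhere. Integration by parts gives
$$\ell_k(z^t)-h^t_k=\int_0^1\tau(1-\tau)\phi''(\tau)d\tau,\qquad h^t_k-\ell_k(z^{t-1})=\phi'(0)+\int_0^1(1-\tau)^2\phi''(\tau)d\tau.$$
The first claim follows. The increment of $F$ equals
$$\langle q^t,\ell(z^t)-h^t\rangle+\langle q^t-q^{t-1},h^t\rangle+\langle q^{t-1},h^t-\ell(z^{t-1})\rangle.$$
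The first term is at most $\frac L6\|d\|^2$. The second is nonpositive, by Eq. (1) with $q^*=q^{t-1}$. The third is at most $\langle g^{t-1},d\rangle+\frac L3\|d\|^2$. □

**Theorem 4** (Constant regrets). *Suppose that Assumption 2 holds and that $\Delta_0=F(z^0,q^0)-\min_k\inf_{\mathbb R^n}\ell_k$ is finite. For $0<\lambda<2/L$, any $\beta>0$ and any $T\geqslant1$, the iterates of (HD) obey the following bounds.*

*(I) If $\|z^1-z^*\|\leqslant D$, then*
$$\sum_{t=1}^T\langle q^t,\ell(z^t)-\ell(z^*)\rangle\leqslant\frac{D^2}{2\lambda}+\frac{\Delta_0}{2-\lambda L}.$$

*(II) If $q^*\in\mathcal Q$, then*
$$\sum_{t=1}^T\langle q^t-q^*,\ell(z^t)\rangle\leqslant\frac{D'}\beta+\frac{\lambda L\Delta_0}{3(2-\lambda L)}-\frac1\beta\sum_{t=1}^TD_{\mathrm{KL}}(q^t\|q^{t-1}).$$

*Proof.* Summing the second inequality of Lemma 3 yields
$$\sum_{t\geqslant0}\|g^t\|^2\leqslant\frac{2\Delta_0}{\lambda(2-\lambda L)}.\tag{2}$$

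(I). By convexity,
$$\langle q^t,\ell(z^t)-\ell(z^*)\rangle\leqslant\langle g^t,z^t-z^*\rangle=\frac{\|z^t-z^*\|^2-\|z^{t+1}-z^*\|^2}{2\lambda}+\frac\lambda2\|g^t\|^2.$$
Sum over $t$ and use Eq. (2).

(II). By the first inequality of Lemma 3,
$$\langle q^t-q^*,\ell(z^t)\rangle\leqslant\langle q^t-q^*,h^t\rangle+\frac{L\lambda^2}6\|g^{t-1}\|^2.$$
Sum over $t$ and use Eqs. (1) and (2). □

If we use $\|g^t\|\leqslant B$ in place of Eq. (2), the same proof recovers Theorem 6 of Achab [2026] for every $\lambda$, with the term $LB^2T\lambda^2/2$ divided by three.

**Remark 5** (Tightness). No choice of weights improves the rate $1/T$ of (HD). Following Drori and Teboulle [2014], put $a=LD/(2\lambda LT+1)$. Let every loss on $\mathbb R$ equal $Lz^2/2$ for $|z|\leqslant a/L$, and $a|z|-a^2/(2L)$ elsewhere. From $z^0=D$ we get $z^t=D-t\lambda a\geqslant a/L$ for all $t\leqslant T$. Each of these iterates has regret at least $LD^2/(4\lambda LT+2)$ against $z^*=0$. For $\lambda\geqslant2/L$, the losses $Lz^2/2$ make the sum (I) grow at least linearly.

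[3] The second inequality is contained in Eq. (1) of Achab [2026]. Deducing constant regret from the descent of a potential is an idea of Anagnostides et al. [2022].

## 2 Sieve Descent

### 2.1 Method

We reduce the control of both regrets to the minimization of a few individual losses. The reduction uses neither convexity nor smoothness. Fix $\varepsilon>0$.

**Assumption 6** (Solver). All the $v_k$ are finite. A deterministic solver, given $k$, returns a point $x_k\in Z$ and the value $u_k=\ell_k(x_k)$, with $u_k\leqslant v_k+\varepsilon/2$.

Thus the $u_k$ are fixed numbers, whether or not we compute them, and
$$\boxed{u_k\leqslant\ell_k(z)+\varepsilon/2\quad\text{for all }k\text{ and all }z\in Z.}\tag{3}$$
A *scan* is a computation of the whole vector $\ell(z)$ at one point. Sieve Descent proceeds as follows.[4]

1. Initialization: set $w^0=q^0$ and pick $j_0\in\arg\min_k\ell_k(z^0)$.

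2. For $r=1,2,\dots$

   (i) Sample: draw $k_1,\dots,k_4$ independently, with probabilities proportional to $w^{r-1}$. Let $j$ minimize $u_j$ over $\{j_{r-1},k_1,\dots,k_4\}$, and fix the level $a_r=u_j$.

   (ii) Descend: write $\gamma(j)=a_r-u_j+\varepsilon/2$. While
   $$\min_k\ell_k(x_j)<u_j-\varepsilon-\gamma(j),$$
   replace $j$ by an index attaining this minimum. On exit, set $j_r=j$ and $\gamma_r=\gamma(j)$.

   (iii) Reweight: for every $k$,
   $$\boxed{s^r_k=\frac{u_{j_r}-\ell_k(x_{j_r})-\varepsilon}{\gamma_r},\qquad w^r_k=2^{s^r_k}\,w^{r-1}_k.}$$

   (iv) Test: if $W_r:=\sum_kw^r_k\leqslant e^{-D'}$, set $R=r$ and stop.

3. Output: the pairs $(x_{j_r},\mathbf e_{j_r})$ for $1\leqslant r\leqslant R$, with weights $\alpha_r\propto1/\gamma_r$.[5]

Sampling finds a level below which most losses cannot go, up to the solver's error. The descent then stops at a pair where no loss gains more than those losses lose, measured relative to the tolerance $\varepsilon$. Dividing by $\gamma_r$ turns this into a constant margin, however small $\varepsilon$ is.

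[4] Sampling before a local search goes back to Aldous [1983], and sampling combined with reweighting to Clarkson [1995]. The analysis of the total weight follows boosting (Freund and Schapire [1997]). What we add is the moving threshold in (ii) and the matching normalization in (iii).

[5] For continuous losses on a compact $Z$, replacing $\mathbf e_{j_r}$ by $(1-\tau)\mathbf e_{j_r}+\tau q^0$ changes the regrets by $O(\tau)$. The beliefs can therefore be taken of the form $\sigma(\xi)$.

### 2.2 Analysis

**Lemma 7.** *Under Assumption 6, every round $r$ has the following properties.*

*(a) The descent makes at most $\log_2(1+(a_r-u_{j_r})/\varepsilon)$ replacements, and $u_{j_r}\leqslant a_r\leqslant u_{j_{r-1}}$. In particular $\gamma_r\geqslant\varepsilon/2$.*

*(b) We have $s^r_k\leqslant1$ for all $k$, and $s^r_k\leqslant-1$ whenever $u_k\geqslant a_r$.*

*(c) Conditionally on the previous rounds, the expectation of $W_r$ is at most $\frac45W_{r-1}$.*

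*Proof.* (a). If $j$ is replaced by $j'$, Eq. (3) gives
$$u_{j'}\leqslant\ell_{j'}(x_j)+\frac\varepsilon2<u_j-\frac\varepsilon2-\gamma(j)=u_j-(a_r-u_j+\varepsilon).$$
Hence $a_r-u_{j'}+\varepsilon>2(a_r-u_j+\varepsilon)$. This quantity starts at $\varepsilon$ and is bounded above, so the loop ends within the stated number of replacements, with $u_{j_r}\leqslant a_r$. Also $a_r\leqslant u_{j_{r-1}}$, because $j_{r-1}$ is a candidate in step (i).

(b). The exit condition says exactly that $s^r_k\leqslant1$ for all $k$. If $u_k\geqslant a_r$, Eq. (3) gives $\ell_k(x_{j_r})\geqslant a_r-\varepsilon/2$. Therefore
$$u_{j_r}-\ell_k(x_{j_r})-\varepsilon\leqslant u_{j_r}-a_r-\frac\varepsilon2=-\gamma_r.$$

(c). Condition on the previous rounds. Let $p$ be the mass of $\{k:u_k<a_r\}$ under the distribution $w^{r-1}/W_{r-1}$, and let $k_5$ be a fifth independent draw from that distribution. At most one of five draws can be strictly smaller than all the others. By symmetry,
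$$\mathbb E[p]=\mathbb P(u_{k_5}<a_r)\leqslant\mathbb P\Big(u_{k_5}<\min_{i\leqslant4}u_{k_i}\Big)\leqslant\frac15.$$
By (b), $W_r/W_{r-1}\leqslant2p+\frac12(1-p)$, whose expectation is at most $\frac12+\frac3{10}=\frac45$. □

**Theorem 8** (Weighted regrets). *Under Assumption 6, Sieve Descent stops almost surely. Whenever it stops, its output satisfies*
$$\text{(I)}\quad\mathrm{Reg}^{\mathrm{dyn}}_{\mathrm I}\leqslant\varepsilon/2,\qquad\qquad\text{(II)}\quad\mathrm{Reg}_{\mathrm{II}}\leqslant\varepsilon.$$
*It makes at most $6R\log_2(2+\Delta/\varepsilon)$ solver calls, and the same bound holds for the scans. Moreover $\mathbb E[R]\leqslant5D'+6$ and, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R\leqslant R_\delta:=\lceil5(D'+\log(1/\delta))\rceil.$$

*Proof.* (I). The supremum attached to the $r$-th pair is $u_{j_r}-v_{j_r}\leqslant\varepsilon/2$.

(II). Let $q^*\in\mathcal Q$. Since $w^R_k=q^0_k\,2^{\sum_rs^r_k}$, Jensen's inequality and the stopping test give
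$$\log2\sum_{r=1}^R\langle q^*,s^r\rangle-D_{\mathrm{KL}}(q^*\|q^0)=\sum_{k:q^*_k>0}q^*_k\log\frac{w^R_k}{q^*_k}\leqslant\log W_R\leqslant-D'.$$
Consequently,
$$\sum_{r=1}^R\langle q^*,s^r\rangle=\sum_{r=1}^R\frac{\langle\mathbf e_{j_r}-q^*,\ell(x_{j_r})\rangle-\varepsilon}{\gamma_r}\leqslant0.\tag{4}$$
Dividing by $\sum_r1/\gamma_r$ proves (II).

Number of rounds. For the analysis, let the rounds continue after the test succeeds. As $W_0=1$, Lemma 7(c) and Markov's inequality give, for $r\geqslant1$,
$$\mathbb P(R>r)\leqslant\mathbb P(W_r>e^{-D'})\leqslant e^{D'}(4/5)^r.$$
Since $\log(5/4)>1/5$, this proves the bound $R_\delta$. It also gives
$$\mathbb E[R]=\sum_{r\geqslant0}\mathbb P(R>r)\leqslant\lceil5D'\rceil+\sum_{i\geqslant0}(4/5)^i\leqslant5D'+6.$$

Cost. The choice of $j_0$ ensures
$$v_{j_0}-\min_kv_k\leqslant\Delta.\tag{5}$$
By Lemma 7(a), $a_r-u_{j_r}\leqslant u_{j_0}-\min_kv_k\leqslant\Delta+\varepsilon/2$. A round therefore makes at most $\Lambda=\log_2(2+\Delta/\varepsilon)$ replacements, hence at most $4+\Lambda$ solver calls and $1+\Lambda$ scans. The initialization needs one of each. We conclude using $\Lambda\geqslant1$. □

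The starting index enters this proof only through Eq. (5). The number of losses enters only through the choice of $D'$.

### 2.3 Accelerated rate

For the rest of Section 2, $Z$ is the closed Euclidean ball of radius $D>0$ around $z^0$. We use the accelerated method of Nesterov [1983], in the form of Auslender and Teboulle [2006] and Tseng [2008]. For a convex $f$ with $L$-Lipschitz gradient, it deterministically computes $N$ gradients at points of $Z$ and returns $x\in Z$ with $f(x)-\min_Zf\leqslant2LD^2/N^2$.

**Corollary 9** (Acceleration). *Under Assumption 2, let $N=\lceil2D\sqrt{L/\varepsilon}\rceil$. Sieve Descent with this solver achieves $\mathrm{Reg}^{\mathrm{dyn}}_{\mathrm I}\leqslant\varepsilon/2$ and $\mathrm{Reg}_{\mathrm{II}}\leqslant\varepsilon$ on the ball $Z$. With $R$ as in Theorem 8, it uses at most*
$$6R\,(N+2)\log_2(2+\Delta/\varepsilon)\quad\text{evaluations of }\nabla F,$$
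*or, in the other oracle model, at most*
$$6R\,(N+K+2)\log_2(2+\Delta/\varepsilon)\quad\text{queries}.$$
*In particular, suppose a bound $A\geqslant LD^2+\Delta$ is known, and let $T\geqslant2$ satisfy $T\geqslant48R_\delta\log_2T$. With probability at least $1-\delta$, at most $T$ evaluations of $\nabla F$ give*
$$\boxed{\max\big(\mathrm{Reg}^{\mathrm{dyn}}_{\mathrm I},\mathrm{Reg}_{\mathrm{II}}\big)\leqslant A\left(\frac{96\,R_\delta\log_2T}{T}\right)^2.}$$

*Proof.* With $N$ gradients and one value, the solver satisfies Assumption 6. Each of these is one query, or one evaluation of $\nabla F$ at a vertex. A scan is $K+1$ queries, or one evaluation of $\nabla F$. Both counts now follow from Theorem 8.

Take $\varepsilon=A/M^2$ for an integer $M\geqslant1$. Then $N+2\leqslant4M$ and $\log_2(2+\Delta/\varepsilon)\leqslant2\log_2(2M)$. The number of evaluations is thus at most
$$48\,R\,M\log_2(2M).\tag{6}$$
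Choose $M=\lfloor T/(48R_\delta\log_2T)\rfloor$, which is at least $T/(96R_\delta\log_2T)$. Since $2M\leqslant T$, the quantity (6) is at most $T$ on the event $R\leqslant R_\delta$. □

### 2.4 Lower bound

**Proposition 10** (Optimality). *Let $\mathcal Q=\overline{\mathcal S}$ and $0<\varepsilon\leqslant LD^2/300$. Consider a randomized method that makes at most $Q$ queries in $Z$ and outputs weighted pairs in $Z\times\overline{\mathcal S}$. Suppose that the positive parts of $\mathrm{Reg}_{\mathrm I}$ and $\mathrm{Reg}_{\mathrm{II}}$ have expectation at most $\varepsilon$ on every instance, in any dimension, that satisfies Assumption 2 and $\Delta\leqslant LD^2$. Then*
$$Q=\Omega\big(K+D\sqrt{L/\varepsilon}\big).$$
*Conversely, such a method exists with*
$$Q=O\Big(\big(K+D\sqrt{L/\varepsilon}\big)\log\frac{KLD^2}{\varepsilon}\,\log\frac{LD^2}\varepsilon\Big).$$

*Proof.* First, draw $k^*$ uniformly, and let $\ell_{k^*}\equiv0$ and $\ell_k\equiv4\varepsilon$ for $k\neq k^*$. With $\bar q=\sum_t\alpha_tq^t$ we have $\mathrm{Reg}_{\mathrm{II}}=4\varepsilon(1-\bar q_{k^*})$, so $\mathbb E[\bar q_{k^*}]\geqslant3/4$.

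Fix the random bits of the method, and consider the run in which every query returns the value $4\varepsilon$ and a zero gradient. This run touches at most $Q$ indices, and it is the true run unless $k^*$ is one of them. Hence $\mathbb E[\bar q_{k^*}]\leqslant(Q+1)/(K+1)$, which forces $Q\geqslant K/2$.

Second, we use Theorem 7 of Woodworth and Srebro [2016] with two components, together with the remark closing their Section 5. Let $\varepsilon'<LD^2/128$. For every randomized method there is, in high enough dimension, an average $f$ of two $L$-smooth convex functions, minimized in the interior of $Z$, on which reaching expected error below $\varepsilon'$ takes $\Omega(D\sqrt{L/\varepsilon'})$ component queries.

Take all the losses equal to $f$, so that $\Delta\leqslant LD^2/2$. One of our queries costs two of theirs. By convexity, $f(\sum_t\alpha_tz^t)-\min_Zf\leqslant\mathrm{Reg}_{\mathrm I}$. Choosing $\varepsilon'=2\varepsilon$ gives $Q=\Omega(D\sqrt{L/\varepsilon})$.

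For the converse, take the uniform prior, $D'=\log(K+1)$ and $\delta=\varepsilon/(2LD^2)$. Run Sieve Descent for at most $R_\delta$ rounds. If it has not stopped, return the single pair $(z^0,\mathbf e_{j_0})$, for which $\mathrm{Reg}_{\mathrm I}\leqslant\Delta$ and $\mathrm{Reg}_{\mathrm{II}}\leqslant0$. The expected positive parts are at most $\varepsilon/2+\delta\Delta\leqslant\varepsilon$ and $\varepsilon$ respectively. The query count is that of Corollary 9 with $R_\delta$ rounds. □

### 2.5 Unweighted regrets

Sieve Descent also bounds the plain sums of Theorem 4, now with a moving comparator in (I). In exchange, gradients may be evaluated away from the pair being played.

**Theorem 11** (Bounded dynamic regret). *Suppose that Assumption 2 holds and that a bound $A\geqslant LD^2+\Delta$ is known. There is a randomized method that, at each time $t$, evaluates $\nabla F$ once at a point of its choice and then plays a pair $(z^t,q^t)\in Z\times\overline{\mathcal S}$, with the following property. For a random variable $Y$ with $\mathbb E[Y]=O((1+D')A)$, almost surely and for all $T$,*

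*(I) $\sum_{t=1}^T\langle q^t,\ell(z^t)-\ell(z^*_t)\rangle\leqslant Y$ for every sequence $z^*_1,\dots,z^*_T$ in $Z$;*

*(II) $\sum_{t=1}^T\langle q^t-q^*,\ell(z^t)\rangle\leqslant Y$ for every $q^*\in\mathcal Q$.*

*Proof.* We first turn one output of Sieve Descent into a schedule. Place its $r$-th pair at the instants $0,\gamma_r,2\gamma_r,\dots$ and list all occurrences chronologically, breaking ties arbitrarily.

Consider the first $P$ entries, and let $\tau$ be the instant of the last one. If pair $r$ occurs $n_r$ times among them, then $0\leqslant n_r\gamma_r-\tau\leqslant\gamma_r$. By Eq. (4) and Lemma 7(b), the sum (II) over these entries is
$$P\varepsilon+\tau\sum_r\langle q^*,s^r\rangle+\sum_r(n_r\gamma_r-\tau)\langle q^*,s^r\rangle\leqslant P\varepsilon+\sum_r\gamma_r.$$
Lemma 7(a) gives $\sum_r\gamma_r\leqslant u_{j_0}-u_{j_R}+R\varepsilon/2$. The sum (II) is therefore at most
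$$(P+R)\varepsilon+v_{j_0}-v_{j_R}.\tag{7}$$
The sum (I) over the same entries is at most $P\varepsilon/2$.

Now perform successive runs $i=0,1,\dots$ with accuracies $\varepsilon_i=4^{-i}A$. Start each run after the first from the final index of the previous one. Within run $i$ we have $v_{j_R}\leqslant u_{j_0}\leqslant v_{j_0}+\varepsilon_i/2$. Since $\sum_i\varepsilon_i/2\leqslant A$, Eq. (5) holds in every run with $2A$ in place of $\Delta$.

Eq. (6) remains valid after this change, because $2+2M^2\leqslant4M^2$. So if run $i$ has $R_i$ rounds, it lasts
$$C_i\leqslant48(i+1)2^iR_i$$
time steps, where $\mathbb E[R_i]\leqslant5D'+6$.

During run $0$, play $(z^0,\mathbf e_{j_0})$, which is known after the first evaluation. Each such play adds at most $A$ to (I) and at most $0$ to (II). During run $i+1$, play the schedule of run $i$. The differences $v_{j_0}-v_{j_R}$ in Eq. (7) telescope across runs to at most $\Delta\leqslant A$. Both sums are thus bounded by
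$$Y=A(1+C_0)+\sum_{i\geqslant0}(C_{i+1}+R_i)\,4^{-i}A.$$
Its expectation is $O((1+D')A)$, as $\sum_i(i+2)2^{-i}$ converges. □

## 3 Boolean satisfiability

### 3.1 Relaxation

Take a 3-SAT formula with $m$ clauses, each on three distinct variables, and suppose that each of the $n$ variables occurs. A *pattern* $y=(y_1,\dots,y_m)$ selects one of the seven satisfying local assignments of every clause. Let $n^b_l(y)$ count the clauses in which $y$ gives variable $l$ the value $b\in\{0,1\}$. With $\varsigma$ the sigmoid, define
$$\ell_y(z)=-\frac1m\sum_{l=1}^n\Big(n^1_l(y)\log\varsigma(z_l)+n^0_l(y)\log\varsigma(-z_l)\Big).$$
The objective $F_{\mathrm{SAT}}$ of Achab [2026] is the function $F$ of these $7^m$ losses, restricted to beliefs that are products over the clauses.

### 3.2 Complexity

Here the cost of Sieve Descent is only logarithmic in the accuracy. We count arithmetic operations, comparisons, exponentials, logarithms and uniform random draws at unit cost.

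**Corollary 12.** *For these losses, with $Z=\mathbb R^n$ and $\mathcal Q=\overline{\mathcal S}$, Sieve Descent achieves $\mathrm{Reg}^{\mathrm{dyn}}_{\mathrm I}\leqslant\varepsilon/2$ and $\mathrm{Reg}_{\mathrm{II}}\leqslant\varepsilon$ in $O(m^2\log(2+1/\varepsilon))$ expected operations.*

*Proof.* Take $z^0=0$, the uniform prior and $D'=m\log7$. The losses are nonnegative and equal $3\log2$ at the origin, so $\Delta\leqslant3\log2$.

Let $d_l=n^0_l+n^1_l$. Minimizing each coordinate separately gives $mv_y=-\sum_{l,b}n^b_l\log(n^b_l/d_l)$, with $0\log0=0$. The solver returns
$$(x_y)_l=\log\frac{n^1_l+\rho}{n^0_l+\rho}\quad\text{with}\quad\rho=\frac{m\varepsilon}{4n}.$$
The corresponding sigmoid values are $(n^b_l+\rho)/(d_l+2\rho)$, hence
$$\ell_y(x_y)-v_y\leqslant\frac1m\sum_ld_l\log\Big(1+\frac{2\rho}{d_l}\Big)\leqslant\frac{2\rho n}m=\frac\varepsilon2.$$
As $n\leqslant3m$, a solver call costs $O(m)$ operations.

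For fixed $z$, the loss $\ell_y(z)$ is a sum of $m$ terms, the $i$-th depending only on $y_i$. A scan can thus be stored as $7m$ numbers and minimized clause by clause. For the same reason, $w^r$ remains a constant times a product over the clauses. Updating it, summing it and sampling from it each cost $O(m)$. By Theorem 8, the expected number of these steps is $O(m\log(2+1/\varepsilon))$. □

Corollary 12 concerns the regrets of the relaxation. Small regrets do not imply that $F_{\mathrm{SAT}}$ is near its infimum, so the corollary does not decide satisfiability.

## References

Mastane Achab. Pseudo-Riemannian optimization for Boolean satisfiability. Preprint, July 2026.

David Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2):403–413, 1983.

Ioannis Anagnostides, Ioannis Panageas, Gabriele Farina, and Tuomas Sandholm. On last-iterate convergence beyond zero-sum games. *ICML*, 2022. arXiv:2203.12056.

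Alfred Auslender and Marc Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3):697–725, 2006.

Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

Yoel Drori and Marc Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482, 2014.

Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

Mingyang Liu, Gabriele Farina, and Asuman Ozdaglar. Constant individual regret in general games. *arXiv preprint arXiv:2608.31166*, 2026.

Yurii Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27(2):372–376, 1983.

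Ashkan Soleymani and Georgios Piliouras. Multiplicative optimism for constant regret in games. *arXiv preprint arXiv:2609.21976*, 2026.

Yixin Tao and Weiqiang Zheng. Optimal alternating regret for online learning and games. *arXiv preprint arXiv:2608.24731*, 2026.

Paul Tseng. On accelerated proximal gradient methods for convex-concave optimization. Technical report, University of Washington, 2008.

Guillaume Van Dessel and François Glineur. Global minimization of a minimum of a finite collection of functions. *arXiv preprint arXiv:2412.04625*, 2024.

Jun-Kun Wang and Jacob Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

Blake Woodworth and Nathan Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016. arXiv:1605.08003.
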